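\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title[One impulse with vanishing boundary overshoot]
{One impulse with vanishing boundary overshoot for the heat equation with nonlinear dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the heat equation in a bounded smooth domain, with a dynamic boundary condition containing a smooth reaction term that vanishes at zero and has arbitrary sign and growth. For bounded initial data, one interior impulse, applied at any positive time before blow-up, makes the solution global and makes it decay at any prescribed large rate $\lambda$. The impulse has norm at most $\e^{C\sqrt\lambda}$, while the modulus of the boundary temperature increases by at most $O(\lambda^{-1/2})$. This gives null approximate impulse controllability at the cost $\exp(C\sqrt{\log(1/\varepsilon)})$. For a nonzero state, this order is optimal among impulses that keep the boundary temperature under a fixed bound.
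\end{abstract}

\maketitle

\section{Introduction}

An impulse that brings the temperature of a body very close to zero has to be very large, and so is the temperature just after it. Under dynamic boundary conditions the body has a skin with its own heat capacity, diffusion and, possibly, reaction. We ask whether the skin has to undergo this violent transient.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with boundary $\Gamma$ of class $C^\infty$, and let $\omega\Subset\Omega$ be open and nonempty. Throughout the paper,
\[
F\in C^\infty(\Gamma\times\mathbb R),\qquad F(y,0)=0\quad\text{for all }y\in\Gamma .
\]
No sign or growth condition is imposed on $F$. We consider the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\partial_t\psi-\Delta\psi=0 &&\text{in }\Omega,\ t\ne\tau,\\
&\partial_t\psi_\Gamma-\Delta_\Gamma\psi_\Gamma+\partial_\nu\psi=F(y,\psi_\Gamma) &&\text{on }\Gamma,\ t\neq\tau,\\
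&\psi_\Gamma=\psi_{|\Gamma} &&\text{on }\Gamma,\ t\neq\tau,\\
&\Psi(\tau)=\Psi(\tau^-)+(\mathbf 1_\omega h,0),\qquad \Psi(0)=\Psi^0,
\end{aligned}
\right.
\end{equation}
where $\Psi=(\psi,\psi_\Gamma)$, $\tau>0$, and $h\in L^2(\omega)$ is the control. Here $\nu$ is the outer unit normal and $\Delta_\Gamma$ is the Laplace--Beltrami operator. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $\LL^2=L^2(\Omega)\times L^2(\Gamma)$, and we set $d(x)=\dist(x,\Gamma)$. Uncontrolled solutions may blow up. For $F(y,u)=u^3$, every nonzero constant datum has negative energy and blows up by the concavity method \cite{Lev}.

For $F=0$ and convex $\Omega$, Chorfi, El Guermai, Maniar and Zouhair \cite{CEMZ1} proved that one impulse achieves $\|\Psi(T)\|\le\varepsilon\|\Psi^0\|$ at a cost polynomial in $1/\varepsilon$. They used the logarithmic convexity and Carleman commutator method of \cite{BaP,Ph,BuP}, and they removed the convexity assumption in \cite{CEMZ2}. Phung, Wang and Xu \cite{PWX} showed that one-time observation estimates of this kind are equivalent to the Lebeau--Robbiano spectral inequality and lead to the cost $\exp(C\sqrt{\log(1/\varepsilon)})$. Their argument is abstract and applies to \eqref{sys} with $F=0$. These results bound the boundary temperature during the transient only in terms of $\|h\|$. Such a bound is of no use for a superlinear reaction.

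Semilinear problems have mostly been studied with controls distributed in time. We refer to \cite{DFG,FGGP} for nonlinear Fourier conditions, to \cite{MMS,KMO} for dynamic conditions, and to the survey \cite{CM}. The global null controllability results of \cite{FGGP,KMO} concern slightly superlinear terms. For some reactions in the bulk that grow like $|u|\log^p|u|$ with $p>2$, no localized control prevents blow-up \cite{FZ}.

We are not aware of an earlier result in which a single impulse controls the state while keeping the boundary temperature bounded, even for $F=0$. We prove that this is possible, at the same order of cost as in the unconstrained linear problem. Our tool is the following estimate, in which the observation is made at one time.

\begin{theorem}\label{thm:carl}
There are an open set $D$ with $\omega\Subset D\Subset\Omega$, a constant $C>0$ and smooth functions $\eta\ge0$ on $\overline\Omega$, $P>0$ and $L\le0$ on $[0,\infty)$, all depending only on $\Omega$ and $\omega$, with the following properties. One has $\eta=d$ near $\Gamma$, the function $L$ vanishes at some $\sigma_*>0$, and $L'$ has a negative limit at infinity. Set
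\[
\Phi(x,t)=NP(Nt)\,\eta(x)+NL(Nt),\qquad \gamma(t)=\frac{N^3}{(1+Nt)^2}.
\]
For $b\in L^\infty(\Gamma)$ and $N\ge N_0(\Omega,\omega,b)$,
\begin{equation}\label{carl}
\int_0^\infty\gamma\,\|\e^{\Phi}Z\|^2\dd t\le C\int_0^\infty\|\e^{\Phi}G\|^2\dd t+\e^{CN}\|z(\cdot,0)\|_{L^2(\omega)}^2 .
\end{equation}
Here $Z=(z,z_\Gamma)\in H^1(0,\infty;\LL^2)\cap L^2(0,\infty;\HH^2)$ is any function that vanishes for large $t$ and for which the first component of
\[
G=\big(\partial_tz+\Delta z,\ \partial_tz_\Gamma+\Delta_\Gamma z_\Gamma-\partial_\nu z+bz_\Gamma\big)
\]
vanishes in $Q_N=D\times(0,1/N)$.
\end{theorem}

\begin{remark}
The space $\HH^2$ is recalled in Section \ref{sec:prel}. On $\Gamma$, the same weight $\e^{NL(Nt)}\le1$ appears on both sides of \eqref{carl}. The large factor $\e^{CN}$ multiplies the observation, but not the boundary source.
\end{remark}

Our main result is the following.

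\begin{theorem}\label{thm:main}
Let $\Psi^0\in L^\infty(\Omega)\times L^\infty(\Gamma)$, and let $\tau>0$ be smaller than the lifespan of the uncontrolled solution. There are $C_0=C_0(\Omega,\omega)$, and $C_1,\lambda_0$ depending also on $F,\Psi^0,\tau$, with the following property. For every $\lambda\ge\lambda_0$ there is $h\in L^2(\omega)$ for which the solution of \eqref{sys} is global and, for all $t\geq\tau$,
\begin{gather}
\|h\|_{L^2(\omega)}\le \e^{C_0\sqrt\lambda},\qquad
\|\Psi(t)\|\le \e^{C_0\sqrt\lambda-\lambda(t-\tau)},\label{decay}\\
\big\|\psi_\Gamma(\cdot,t)-\chi(t-\tau)\,\psi_\Gamma(\cdot,\tau)\big\|_{L^\infty(\Gamma)}\le C_1\lambda^{-1/2}.\label{quench}
\end{gather}
Here $\chi$ is smooth and nonincreasing, $\chi(0)=1$, and $\chi=0$ on $[C_0\lambda^{-1/2},\infty)$.

In particular, for all $T>\tau$ and $\varepsilon\in(0,1)$ there is an impulse such that $\|\Psi(T)\|\le\varepsilon$,
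\begin{equation}\label{cost}
\|h\|_{L^2(\omega)}\le C_1\exp\Bigg(\frac{C_0^2}{T-\tau}+C_0\sqrt{\frac{\log(1/\varepsilon)}{T-\tau}}\Bigg),
\end{equation}
and $|\psi_\Gamma(y,t)|\le|\psi_\Gamma(y,\tau)|+C_1\sqrt{(T-\tau)/\log(1/\varepsilon)}$ on $\Gamma\times(\tau,\infty)$.
\end{theorem}

For linear $F$, \eqref{decay} says that the impulse cancels all eigenmodes below $\lambda$, which is the dual form of the spectral inequality. Thus \eqref{decay} is a large-data nonlinear version of that inequality, with a constant $C_0$ independent of the reaction. The next result shows that the rates cannot be improved.

\begin{theorem}\label{thm:low}
Let $\Psi^0,\tau$ be as above, with $\Psi(\tau^-)\ne0$. Fix $T>\tau$, $M>0$ and an open ball $B\Subset\Omega\setminus\overline\omega$. There is $c>0$ such that the following holds for every $h\in L^2(\omega)$ whose solution exists on $[\tau,T]$ and satisfies $|\psi_\Gamma|\le M$ there. Write $\Lambda_h=\log(\e+\|h\|_{L^2(\omega)})$.
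\begin{itemize}
\item[(i)] If $\|\Psi(T)\|\le\varepsilon<1$, then $\Lambda_h\ge c\sqrt{\log(1/\varepsilon)}$ and
\[
\Lambda_h\cdot\log\Big(\e+\sup_{\tau\le t\le T}\|\psi(\cdot,t)\|_{L^2(B)}\Big)\ge c\log(1/\varepsilon).
\]
\item[(ii)] If $\psi_\Gamma\,\partial_t\psi_\Gamma>0$ at some point $(y_0,\tau^-)$, then
\[
\operatorname*{ess\,sup}_{\Gamma\times(\tau,T)}\big(|\psi_\Gamma(y,t)|-|\psi_\Gamma(y,\tau)|\big)\ge c/\Lambda_h .
\]
\end{itemize}
If $\partial_uF$ is bounded, the restriction $|\psi_\Gamma|\le M$ can be dropped.
\end{theorem}

By (i), for small $\varepsilon$ the impulses of Theorem \ref{thm:main} drive the norm of $\psi$ above $\exp(c\sqrt{\log(1/\varepsilon)})$ on any fixed ball outside $\overline\omega$, however close it is to $\Gamma$. Only the boundary itself is spared.

Section \ref{sec:prel} collects the functional setting and an interior estimate. Theorem \ref{thm:carl} is proved in Section \ref{sec:carl}, and Theorems \ref{thm:main} and \ref{thm:low} in Section \ref{sec:contr}.

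\section{Preliminaries}\label{sec:prel}

Let $\HH^k=\{(u,u_\Gamma)\in H^k(\Omega)\times H^k(\Gamma):u_{|\Gamma}=u_\Gamma\}$ and $\LL^\infty=L^\infty(\Omega)\times L^\infty(\Gamma)$. The operator
\[
\A(u,u_\Gamma)=(\Delta u,\ \Delta_\Gamma u_\Gamma-\partial_\nu u),\qquad D(\A)=\HH^2,
\]
is self-adjoint on $\LL^2$, and it is associated with the form $\int_\Omega|\nabla u|^2+\int_\Gamma|\nabla_\Gamma u_\Gamma|^2$ on $\HH^1$; see \cite{MMS}. In particular it has maximal $L^2$-regularity. So does $\A_b$, defined for $b\in L^\infty(\Gamma)$ by $\A_bU=\A U+(0,bu_\Gamma)$.

By the Beurling--Deny criteria \cite{Dav}, $\e^{t\A}$ is positive and contractive on $\LL^\infty$. By elliptic regularity, $D(\A^k)\subset\HH^{2k}$, so $\e^{t\A}$ maps $\LL^2$ into $\LL^\infty$ for $t>0$, with a norm that is nonincreasing in $t$. Suppose that $Y'=\A Y+(f_1,aY_\Gamma)$ with $|a(y,t)|\le a_0$. Iterating Duhamel's formula and using positivity, we get for $s<t$
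\begin{equation}\label{dom}
\|Y(t)\|_{\LL^\infty}\le \e^{a_0(t-s)}\Big(\|\e^{(t-s)\A}\|_{\LL^2\to\LL^\infty}\|Y(s)\|+\int_s^t\|f_1(s')\|_{L^\infty(\Omega)}\dd s'\Big).
\end{equation}
If $f_1=0$, we also have $\|Y(t)\|\le\e^{a_0(t-s)}\|Y(s)\|$.

By a solution of \eqref{sys} we mean a mild solution, continuous in $\LL^2$ on each side of $\tau$, with $\psi_\Gamma$ bounded on compact time intervals. It is unique by Gronwall's lemma. For $\Psi^0\in\LL^\infty$, the contraction principle gives a maximal uncontrolled solution. This solution is $C^\infty$ on $\overline\Omega$ for $t>0$, by the usual bootstrap: \eqref{dom} bounds its time derivatives one after another, and elliptic regularity for $\A$ gives the space derivatives.

We shall need an interior estimate.

\begin{lemma}\label{lem:int}
Let $K$ be compact, and let $D$ be a connected bounded open set containing $K\cup\overline\omega$. For every $A>0$ there is $C_A$ such that, for $N\ge1$, every solution $z\in C([0,1/N];L^2(D))$ of $\partial_tz+\Delta z=0$ in $Q_N=D\times(0,1/N)$ satisfies
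\[
\|z(0)\|_{L^2(K)}\le \e^{C_AN}\|z(0)\|_{L^2(\omega)}+\e^{-AN}\|z\|_{L^2(Q_N)} .
\]
\end{lemma}

\begin{proof}
Choose a connected open set $D'$ with $K\cup\overline\omega\subset D'\Subset D$. Choose $\varrho>0$ and $\xi\in C_c^\infty(D)$ with $\xi=1$ on the $2\varrho$-neighborhood of $D'$. Let $\vartheta(t)$ be a cutoff equal to $1$ for $t\le1/(2N)$ and to $0$ for $t\ge1/N$, with $|\vartheta'|\le CN$. With $\e^{t\Delta}$ denoting the heat semigroup of $\mathbb R^n$, we have
\[
\xi z(0)=-\int_0^{1/N}\e^{t\Delta}\Big[\xi\vartheta'z+\vartheta\big(2\dv(z\nabla\xi)-z\Delta\xi\big)\Big]\dd t .
\]
At a complex point $x+\mathrm ix''$, the heat kernel with pole $x'$ has modulus
\[
(4\pi t)^{-n/2}\e^{(|x''|^2-|x-x'|^2)/4t}.
\]
Let $x\in D'$ and $|x''|<\varrho$. In the first term $t\ge1/(2N)$, so the kernel is at most $\e^{CN}$. In the second term $|x-x'|\ge2\varrho$, so the kernel and its gradient are bounded. Hence $z(0)$ extends holomorphically to $D'+\mathrm iB_\varrho$, where it is bounded by $\mathcal M=\e^{CN}\|z\|_{L^2(Q_N)}$.

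We now use the classical propagation of smallness for analytic functions (see \cite{Ve}), along a chain of balls. It provides $C>0$ and $\theta\in(0,1)$ such that every holomorphic $f$ with $|f|\le\mathcal M$ on $D'+\mathrm iB_\varrho$ satisfies $\|f\|_{L^2(K)}\le C\|f\|_{L^2(\omega)}^\theta\mathcal M^{1-\theta}$. Young's inequality finishes the proof.
\end{proof}

\section{A one-time estimate by the Carleman commutator approach}\label{sec:carl}

From now on, $C$ and $c$ denote positive constants that depend only on $\Omega$ and $\omega$, unless stated otherwise.

\subsection{The weight function}
We combine two known features. The weight is constant in space on $\Gamma$, as in \cite{FI}. At first it varies in time like $1/(t+\mathrm{const})$, as in \cite{BaP,Ph,BuP,CEMZ1}. We then let its spatial part fade out, and we choose its boundary value by solving an ordinary differential equation.

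Fix $\rho_0\in(0,1]$ such that $d$ is smooth on $\{d\le2\rho_0\}$ and defines normal coordinates there. Take $\eta\in C^\infty(\overline\Omega)$ with $\eta=d$ on $\{d\le\rho_0\}$ and $\eta\ge\rho_0$ elsewhere. Then
\[
|\nabla\eta|^2+\eta\ge\rho_0,\qquad \eta\ge c\,d,\qquad \nabla\eta=-\nu\ \text{ on }\Gamma .
\]
Let $H$ be the maximum of the operator norm of $\nabla^2\eta$, and set
\[
\kappa=\max\{4H+2,\ 2/\rho_0\},\qquad \mu=2\kappa-\tfrac12 .
\]
For parameters $\alpha,\beta>0$, define $P$ and $L'$ on $[0,\infty)$ by
\begin{align*}
P'&=-\kappa P^2-\alpha P, & P(0)&=1,\\
L''+\mu PL'&=-P^3+\beta(1+\sigma)^{-2}, & L'(0)&=\tfrac54 .
\end{align*}
We have $0<P(\sigma)\le\e^{-\alpha\sigma}$. Hence $m(\sigma)=\exp(\mu\int_0^\sigma P)$ lies between $1$ and $\e^{\mu/\alpha}$, and
\[
m(\sigma)L'(\sigma)=\frac54-\int_0^\sigma mP^3\dd s+\beta\int_0^\sigma\frac{m}{(1+s)^2}\dd s .
\]
For $\alpha=0$ we would have $P=(1+\kappa\sigma)^{-1}$, and so
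\[
\int_0^\infty mP^3\dd s=\int_0^\infty(1+\kappa s)^{-1-1/(2\kappa)}\dd s=2 .
\]
By Fatou's lemma we can fix $\alpha>0$ with $\int_0^\infty mP^3>3/2$. We then fix $\beta=\e^{-\mu/\alpha}/8$. With these choices $L'$ and $L''$ are bounded, $L'(0)>0$, and $L'$ has a negative limit. Therefore $L$ attains its maximum at some $\sigma_*>0$, and we normalize $L(\sigma_*)=0$.

Put $p(t)=NP(Nt)$ and $\ell(t)=NL(Nt)$, so that $\Phi=p\eta+\ell$. For $N\ge1$ we have:
\begin{itemize}
\item[(1)] $0<p\le N$, $\ -p'\ge\kappa p^2$, and $p''+\mu pp'=-p'\,(p/2+\alpha N)\ge\kappa p^3/2$.
\item[(2)] $\ell''+\mu p\ell'=-p^3+\beta\gamma$.
\item[(3)] $p+p^2\le C\gamma/N$ and $\gamma^{-1/2}\le N^{-1/2}(1+t)$.
\item[(4)] $\ell\le0$, and $\Phi\le CN-c_0N^2t$ for some $c_0=c_0(\Omega)>0$. Also $\Phi\ge-CN$ for $t\le1/N$.
\item[(5)] Let $t_*=\sigma_*/N$, $w=N^{-3/2}$ and $I=[t_*,t_*+w]$. Then $\Phi\ge cNd-C$ on $\overline\Omega\times I$.
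\end{itemize}
For (5), note that $p\ge cN$ on $I$, that $\ell(t_*)=\ell'(t_*)=0$, and that $|\ell''|\le CN^3$.

\subsection{Proof of Theorem \ref{thm:carl}}\leavevmode

\noindent\textbf{Step 1. Splitting the conjugated operator.}
Let $V=(v,v_\Gamma)=\e^\Phi Z$. We write $v$ for $v_\Gamma$ in boundary terms. Since $\Phi=\ell$ and $\partial_\nu\Phi=-p$ on $\Gamma$, we have $\e^\Phi G=\mathcal SV+\mathcal AV$, where
\begin{align*}
\mathcal SV&=\big(\Delta v+qv,\ \ \Delta_\Gamma v-\partial_\nu v+(b-\ell')v\big),\qquad q=p^2|\nabla\eta|^2-p'\eta-\ell',\\
\mathcal AV&=\big(\partial_tv-2p\nabla\eta\cdot\nabla v-p\,\Delta\eta\,v,\ \ \partial_tv-pv\big).
\end{align*}
As in \cite{CEMZ1}, the boundary term $-pv$ is placed in $\mathcal A$. Set
\[
E(t)=\langle\mathcal SV,V\rangle=\int_\Omega\big(qv^2-|\nabla v|^2\big)+\int_\Gamma\big((b-\ell')v^2-|\nabla_\Gamma v|^2\big).
\]
This function is absolutely continuous and vanishes for large $t$. The inequality $\|\mathcal SV+\frac{\mu p}2V\|^2\ge0$ gives
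\begin{equation}\label{square}
\|\e^\Phi G\|^2\ge\|\mathcal SV\|^2+2\langle\mathcal SV,\mathcal AV\rangle\ge2\langle\mathcal SV,\mathcal AV\rangle-\mu pE-\frac{\mu^2p^2}4\|V\|^2 .
\end{equation}

\noindent\textbf{Step 2. The commutator.}
The product $2\langle\mathcal SV,\mathcal AV\rangle$ is the sum of three terms. The first is
\[
2\langle\mathcal SV,\partial_tV\rangle=E'-\int_\Omega\partial_tq\,v^2+\int_\Gamma\ell''v^2 .
\]
For the second, we integrate by parts, using $\nabla\eta=-\nu$ and $|\nabla v|^2=|\nabla_\Gamma v|^2+(\partial_\nu v)^2$ on $\Gamma$:
\begin{align*}
-2p\int_\Omega&(\Delta v+qv)(2\nabla\eta\cdot\nabla v+\Delta\eta\,v)\\
&=p\int_\Omega\Big(4\nabla^2\eta(\nabla v,\nabla v)+2v\,\nabla\Delta\eta\cdot\nabla v+2(\nabla\eta\cdot\nabla q)v^2\Big)\\
&\quad+2p\int_\Gamma\Big((\partial_\nu v)^2-|\nabla_\Gamma v|^2-\Delta\eta\,v\,\partial_\nu v+qv^2\Big).
\end{align*}
The third is
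\[
-2p\int_\Gamma\big(\Delta_\Gamma v-\partial_\nu v+(b-\ell')v\big)v
=2p\int_\Gamma\Big(|\nabla_\Gamma v|^2+v\,\partial_\nu v-(b-\ell')v^2\Big).
\]
Since $q=p^2-\ell'$ on $\Gamma$, we obtain
\begin{align*}
2\langle\mathcal SV,\mathcal AV\rangle-\mu pE=E'
&+\int_\Omega\Big(4p\nabla^2\eta(\nabla v,\nabla v)+\mu p|\nabla v|^2+2pv\,\nabla\Delta\eta\cdot\nabla v+\Theta v^2\Big)\\
&+\int_\Gamma\Big(\mu p|\nabla_\Gamma v|^2+2p(\partial_\nu v)^2+2p(1-\Delta\eta)v\,\partial_\nu v+\Theta_\Gamma v^2\Big),
\end{align*}
where
\begin{align*}
\Theta&=2p\nabla\eta\cdot\nabla q-\partial_tq-\mu pq\\
&=4p^3\nabla^2\eta(\nabla\eta,\nabla\eta)-(4pp'+\mu p^3)|\nabla\eta|^2+(p''+\mu pp')\eta+\ell''+\mu p\ell',\\
\Theta_\Gamma&=2p^3+\ell''+\mu p\ell'-(2+\mu)pb .
\end{align*}

\noindent\textbf{Step 3. Positivity.}
By (1), (2) and the choice of $\kappa$,
\[
\Theta\ge p^3\Big((2\kappa-4H)|\nabla\eta|^2+\frac\kappa2\eta-1\Big)+\beta\gamma\ge\beta\gamma,
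\qquad
\Theta_\Gamma\ge\beta\gamma-(2+\mu)\|b\|_\infty\,p .
\]
Since $\mu\ge4H+1$, the first two terms of the integrand over $\Omega$ add up to at least $p|\nabla v|^2$. The two mixed terms are bounded by $p|\nabla v|^2+Cpv^2$ and $p(\partial_\nu v)^2+Cpv^2$ respectively. Hence \eqref{square} and (3) give, for $N\ge N_0(\Omega,b)$,
\[
\|\e^\Phi G\|^2\ge E'+\big(\beta\gamma-C(1+\|b\|_\infty)(p+p^2)\big)\|V\|^2\ge E'+\frac\beta2\gamma\|V\|^2 .
\]
Integrating in time, we get
\begin{equation}\label{precarl}
\frac\beta2\int_0^\infty\gamma\|V\|^2\dd t\le\int_0^\infty\|\e^\Phi G\|^2\dd t+E(0).
\end{equation}

\noindent\textbf{Step 4. Localizing the observation.}
At $t=0$ we have $b-\ell'=b-\frac54N^2\le0$ for large $N$, and
\[
q(x,0)=N^2\Big(|\nabla\eta|^2+(\kappa+\alpha)\eta-\frac54\Big).
\]
Thus $q(\cdot,0)\le0$ outside $K=\{x\in\Omega:d(x)\ge\rho_1\}$, where $\rho_1=\min\{\rho_0,\frac1{4(\kappa+\alpha)}\}$. It follows that
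\[
E(0)\le\e^{CN}\|z(0)\|^2_{L^2(K)}.
\]
Fix a connected open set $D$ with $K\cup\overline\omega\subset D\Subset\Omega$. By (4),
\[
\|z\|^2_{L^2(Q_N)}\le\e^{CN}\int_0^\infty\gamma\|V\|^2\dd t .
\]
Lemma \ref{lem:int}, with $A$ large enough in terms of $\Omega$ and $\omega$, now gives
\[
E(0)\le\e^{CN}\|z(0)\|^2_{L^2(\omega)}+\frac\beta4\int_0^\infty\gamma\|V\|^2\dd t .
\]
Together with \eqref{precarl}, this proves \eqref{carl}.\qed

\medskip
We shall use the theorem in its dual form. For a source $f=(f_\Omega,f_\Gamma)$, put
\[
\|f\|_*^2=\int_0^\infty\gamma^{-1}\|\e^{-\Phi}f\|^2\dd t .
\]
Let $\mathcal Y$ be the space of elements of $L^2(0,\infty;\LL^2)$ whose first component vanishes in $Q_N$. The notation $\|\cdot\|_{\mathcal Y}$ stands for the $L^2(0,\infty;\LL^2)$ norm, with the values on $Q_N$ left out.

\begin{lemma}\label{lem:dual}
For $N\ge N_0$ there is a linear map $f\mapsto h\in L^2(\omega)$, defined for $\|f\|_*<\infty$, such that the mild solution of
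\[
R'=\A_bR+f,\qquad R(0)=(\mathbf 1_\omega h,0),
\]
satisfies $\|\e^{-\Phi}R\|_{\mathcal Y}\le C\|f\|_*$, and $\|h\|_{L^2(\omega)}\le\e^{CN}\|f\|_*$.
\end{lemma}

\begin{proof}
For $G\in\mathcal Y$ vanishing for large $t$, let $Z_G(t)=-\int_t^\infty\e^{(s-t)\A_b}G(s)\dd s$. Then $Z_G'+\A_bZ_G=G$, and Theorem \ref{thm:carl} applies to $Z_G$. For any $h$ we have
\begin{equation}\label{duality}
\int_0^\infty\langle R,G\rangle\dd t=-\int_0^\infty\langle f,Z_G\rangle\dd t-\int_\omega h\,z_G(0)\dd x .
\end{equation}
With $C$ as in \eqref{carl}, put $\mathcal TG=(\e^\Phi G,\ \e^{CN}z_G(0)_{|\omega})\in\mathcal Y\times L^2(\omega)$. By \eqref{carl}, the functional
\[
\mathcal TG\mapsto-\int_0^\infty\langle f,Z_G\rangle\dd t
\]
has norm at most a constant times $\|f\|_*$. Let $(Y,k)$ be its Riesz representative in the closure of the range of $\mathcal T$. This pair is linear in $f$. With $h=\e^{CN}k$, identity \eqref{duality} becomes
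\[
\int_0^\infty\langle R,G\rangle\dd t=\int_0^\infty\langle\e^\Phi Y,G\rangle\dd t .
\]
Hence $R=\e^\Phi Y$ outside $Q_N$, and both bounds follow.
\end{proof}

\section{Null approximate impulse controllability}\label{sec:contr}

We move the origin of time to $\tau$. Let $U=(u,u_\Gamma)$ be the uncontrolled solution, which is smooth on $\overline\Omega\times[0,t_0]$ for some $t_0>0$. We have to solve the equation with $\Psi(0)=U(0)+(\mathbf 1_\omega h,0)$. Set $b(y)=\partial_uF(y,0)$. The constants $C_*$ may depend on $\Omega,\omega,F,U$, but not on $N$, and $N$ is taken large in terms of the same data.

\subsection{Proof of Theorem \ref{thm:main}}
We switch off $U$ during the short interval $I$, where the boundary weight $\e^\ell$ is of order one. We then correct the result so that the error vanishes to high order on $\Gamma$. By (5), such an error is very small in the norm $\|\cdot\|_*$, and Lemma \ref{lem:dual} removes it.

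\medskip\noindent\textbf{Step 1. An approximate solution.}
Fix a smooth nonincreasing function $\chi_0$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\chi(t)=\chi_0((t-t_*)/w)$, and
\[
J=2n+33,\qquad \delta=N^{(13-J)/4}=N^{-n/2-5}.
\]
We claim that there is a smooth pair $W=(W_\Omega,W_\Gamma)$ such that
\begin{equation}\label{approx}
W'=\A W+\big(r,F(y,W_\Gamma)\big),\qquad W(0)=U(0),\qquad W_\Gamma=\chi u_\Gamma,
\end{equation}
$W=0$ for $t\ge t_*+w$, the function $r$ is supported in $\overline\Omega\times I$, and
\begin{equation}\label{resid}
\e^{-\Phi}|r|\le C_*\delta .
\end{equation}

The correction is a finite version of the sideways power series used in the flatness method \cite{MRR}. In normal coordinates $(y,s)$, with $s=d(x)$, we have $\partial_\nu=-\partial_s$ and $\Delta=\partial_s^2+(\Delta d)\partial_s+\Delta_s$. Here $\Delta_s$ is a second order operator in $y$ with smooth coefficients. Let $\zeta(s)$ be a cutoff equal to $1$ for $s\le\rho_0/2$ and to $0$ for $s\ge\rho_0$, and set
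\[
W_\Omega=\chi u+\zeta(s)\sum_{j=1}^Jc_j(y,t)s^j .
\]
The boundary equation in \eqref{approx} holds if we choose
\[
c_1=\chi'u_\Gamma+\chi F(y,u_\Gamma)-F(y,\chi u_\Gamma).
\]
This function is supported in $\Gamma\times I$, because $F(y,0)=0$. The bulk error is
\[
r=\chi'u+(\partial_t-\Delta)\Big(\zeta\sum_{j=1}^J c_js^j\Big).
\]
Let $u_k(y,t)$ be the Taylor coefficients of $u$ at $s=0$, and set $c_0=0$ in the next formula. The coefficient of $s^k$ in the Taylor expansion of $r$ vanishes if and only if
\[
(k+2)(k+1)c_{k+2}=\partial_tc_k+\chi'u_k+\sum_{j=1}^{k+1}D_{kj}c_j ,
\]
where the $D_{kj}$ are fixed smooth differential operators on $\Gamma$. We use this relation for $0\le k\le J-2$ to define $c_2,\dots,c_J$. By induction on $j$, each $c_j$ is supported in $\Gamma\times I$, and
\[
\|\partial_t^ic_j\|_{C^l(\Gamma)}\le C_{*,i,l}\,w^{-i-(j+1)/2}\qquad\text{for all }i,l\ge0 .
\]
Taylor's formula gives $|r|\le C_*w^{-(J+3)/2}d^{J-1}$ where $d\le\rho_0/2$, and this bound is immediate elsewhere. By (5),
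\[
\e^{-\Phi}|r|\le C_*N^{3(J+3)/4}\,d^{J-1}\e^{-cNd}\le C_*N^{3(J+3)/4-(J-1)}=C_*\delta .
\]
This proves the claim. Since $\gamma\ge1$ on $I$, we also have $\|(r,0)\|_*\le C_*\delta$.

\medskip\noindent\textbf{Step 2. A truncated fixed point.}
We treat the nonlinearity as a weighted source, in the spirit of \cite{FI,LTT}. Let $\Pi_t$ be the projection of $\mathbb R$ onto $[-\frac1{1+t},\frac1{1+t}]$, and put
\[
g(y,t,\xi)=F\big(y,W_\Gamma(y,t)+\Pi_t\xi\big)-F\big(y,W_\Gamma(y,t)\big)-b(y)\,\Pi_t\xi .
\]
Then $g(y,t,0)=0$. Moreover $|W_\Gamma|\le C_*$, and $W_\Gamma=0$ for $t\ge1$. Hence $g$ is Lipschitz in $\xi$ with constant $C_*/(1+t)$.

Let $X$ be the Hilbert space of functions on $\Gamma\times(0,\infty)$ with norm $\|\xi\|_X=\|\e^{-\ell}\xi\|_{L^2}$. By (3),
\[
\big\|\big(0,\ g(\cdot,\cdot,\xi_1)-g(\cdot,\cdot,\xi_2)\big)\big\|_*\le C_*N^{-1/2}\|\xi_1-\xi_2\|_X .
\]
Given $\xi\in X$, apply Lemma \ref{lem:dual} to $f=(-r,g(\cdot,\cdot,\xi))$, and let $R=(R_\Omega,R_\Gamma)$ be the controlled solution. For large $N$, the map $\xi\mapsto R_\Gamma$ is a contraction of $X$. At its fixed point we have $\|f\|_*\le C_*\delta\le1$, and so
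\begin{equation}\label{fix}
\|h\|_{L^2(\omega)}\le\e^{CN},\qquad\|\e^{-\Phi}R\|_{\mathcal Y}\le C_*\delta .
\end{equation}
Writing $bR_\Gamma+g(\cdot,\cdot,R_\Gamma)=aR_\Gamma$, we get
\[
R'=\A R+(-r,aR_\Gamma),\qquad |a|\le C_* .
\]

\medskip\noindent\textbf{Step 3. The truncation is inactive.}
Let $\mathcal O=\{x\in\Omega:d(x)<4/N\}$, which does not meet $D$ for large $N$. Extend $R$ and $r$ by zero to $t<0$. Since $R(0)$ vanishes in $\mathcal O$, we have $(\partial_t-\Delta)R_\Omega=-r$ in $\mathcal O\times\mathbb R$.

By (1) and (4), for large $N$,
\[
\Phi\le4+\ell\le5-t\qquad\text{in }\overline{\mathcal O}\times[0,\infty).
\]
Therefore \eqref{resid} and \eqref{fix} give, for $t\ge0$,
\begin{equation}\label{layer}
\|R_\Omega\|_{L^2(\mathcal O\times(t-2,t))}+\|R_\Gamma\|_{L^2(\Gamma\times(t-2,t))}+\|r\|_{L^\infty(\mathcal O\times(t-2,t))}\le C_*\delta\,\e^{-t}.
\end{equation}
The interior estimates for the heat equation, on parabolic cylinders of radius $1/(2N)$, then yield
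\[
|R_\Omega|+N^{-1}|\nabla R_\Omega|\le C_*N^{(n+2)/2}\delta\,\e^{-t}\qquad\text{where }1/N\le d\le2/N .
\]
Let $\zeta_N$ be a cutoff equal to $1$ for $d\le1/N$ and to $0$ for $d\ge2/N$, with $|\nabla^k\zeta_N|\le CN^k$ for $k=1,2$. The pair $Y=(\zeta_NR_\Omega,R_\Gamma)$ vanishes for $t\le0$. It solves $Y'=\A Y+(f_1,aY_\Gamma)$, where
\[
f_1=-\zeta_Nr-2\nabla\zeta_N\cdot\nabla R_\Omega-R_\Omega\,\Delta\zeta_N,\qquad|f_1|\le C_*N^{n/2+3}\delta\,\e^{-t}.
\]
By \eqref{layer}, for each $t\ge0$ there is $s\in(t-1,t-\frac12)$ with $\|Y(s)\|\le C_*\delta\e^{-t}$. Now \eqref{dom} gives
\begin{equation}\label{sup}
\|R_\Gamma(t)\|_{L^\infty(\Gamma)}\le C_*N^{n/2+3}\delta\,\e^{-t}=C_*N^{-2}\e^{-t}.
\end{equation}
For large $N$ this is at most $1/(1+t)$, so $\Pi_tR_\Gamma=R_\Gamma$. Consequently
\[
\Psi=W+R
\]
solves $\Psi'=\A\Psi+(0,F(y,\psi_\Gamma))$ for all $t>0$. It satisfies $\Psi(0)=U(0)+(\mathbf 1_\omega h,0)$ and $|\psi_\Gamma|\le C_*$.

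\medskip\noindent\textbf{Step 4. The estimates.}
We have $\psi_\Gamma=\chi u_\Gamma+R_\Gamma$. The function $\chi$ vanishes for $t\ge(\sigma_*+1)/N$, and before that time $|u_\Gamma(y,t)-u_\Gamma(y,0)|\le C_*/N$. With \eqref{sup}, this gives
\begin{equation}\label{quenchN}
\|\psi_\Gamma(t)-\chi(t)u_\Gamma(0)\|_{L^\infty(\Gamma)}\le C_*/N\qquad(t\ge0).
\end{equation}

Since $\psi_\Gamma$ is bounded, $\Psi$ solves a linear equation with a bounded boundary potential. Thus $\|\Psi(t)\|\le\e^{C_*(t-s)}\|\Psi(s)\|$ for $0\le s\le t$.

If $t\le(\sigma_*+2)/N$, we take $s=0$ and obtain $\|\Psi(t)\|\le\e^{CN}$ for large $N$. In this range $c_0N^2t\le CN$.

If $t\ge(\sigma_*+2)/N$, then $\Psi=R$ on $(t-1/N,t)$, and this interval does not meet $(0,1/N)$. Averaging over $s$ and using \eqref{fix} and (4), we get
\[
\|\Psi(t)\|^2\le C_*N\int_{t-1/N}^t\|R(s)\|^2\dd s\le C_*N\delta^2\,\e^{CN-2c_0N^2t}.
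\]
In both cases $\|\Psi(t)\|\le\e^{CN-c_0N^2t}$ for large $N$, with $C=C(\Omega,\omega)$. We set $\lambda=c_0N^2$. Then this bound, \eqref{fix} and \eqref{quenchN} are \eqref{decay} and \eqref{quench}.

Finally, given $S=T-\tau$ and $\varepsilon\in(0,1)$, choose
\[
\sqrt\lambda=\sqrt{\lambda_0}+\frac{C_0}S+\sqrt{\frac{\log(1/\varepsilon)}S}.
\]
Then $\lambda S-C_0\sqrt\lambda\ge\log(1/\varepsilon)$, so $\|\Psi(T)\|\le\varepsilon$. After enlarging $C_1$, the bound \eqref{cost} follows from \eqref{decay}, and the bound on $\psi_\Gamma$ follows from \eqref{quench}.\qed

\subsection{Proof of Theorem \ref{thm:low}}
Let $S=T-\tau$, and assume without loss of generality that $t_0\le S$. In this proof the constants may depend on all the data of the theorem, but not on $h$ or $\varepsilon$. Under either assumption, $|\psi_\Gamma|\le M$ or $\partial_uF$ bounded, both $\Psi$ on $[0,S]$ and $\Psi-U$ on $[0,t_0]$ solve linear equations with boundary potentials bounded by a fixed $a_0$.

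\medskip\noindent\textbf{Step 1. The impulse needs time to reach $B$.}
The function $u(\cdot,0)$ is analytic in $\Omega$ and continuous up to $\Gamma$, and $U(0)\ne0$. Hence $\delta_0=\|u(0)\|_{L^2(B')}>0$, where $B'$ is the ball concentric with $B$ of half the radius.

Let $\mathcal H=\sup_{0\le t\le S}\|\psi(t)\|_{L^2(B)}$, and take $\xi\in C_c^\infty(B)$ equal to $1$ near $\overline{B'}$. Since $B\cap\omega=\emptyset$,
\[
\xi\psi(t)=\e^{t\Delta}(\xi u(0))+\int_0^t\e^{(t-s)\Delta}\big(\psi\Delta\xi-2\dv(\psi\nabla\xi)\big)\dd s .
\]
The first term does not depend on $h$, and its norm in $L^2(B')$ is at least $3\delta_0/4$ for small $t$. The norm of the second term in $L^2(B')$ is at most $C\e^{-c/t}\mathcal H$. Therefore, for a small enough $c_1>0$,
\begin{equation}\label{still}
\|\Psi(t_1)\|\ge\delta_0/2,\qquad\text{where }\ t_1=\frac{c_1}{\log(\e+\mathcal H)}\le S .
\end{equation}

\medskip\noindent\textbf{Step 2. Logarithmic convexity.}
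We recall the argument of Agmon and Nirenberg \cite{AN}. Write $\Psi'=\A\Psi+\mathcal B(t)\Psi$ with $\|\mathcal B(t)\|\le a_0$. As long as $\Psi\ne0$, set
\[
\mathcal N=\frac{\langle-\A\Psi,\Psi\rangle}{\|\Psi\|^2},\qquad\Xi=-\A\Psi-\mathcal N\Psi .
\]
Then $\Xi\perp\Psi$, and for almost every $t>0$,
\[
\mathcal N'=\frac2{\|\Psi\|^2}\big(\langle\Xi,\mathcal B\Psi\rangle-\|\Xi\|^2\big)\le\frac{a_0^2}2,
\qquad\big|(\log\|\Psi\|)'+\mathcal N\big|\le a_0 .
\]
It follows that $\Psi$ does not vanish on $[0,S]$, and that $\log\|\Psi\|$ differs from a convex function by a bounded amount. If $\|\Psi(S)\|\le\varepsilon$, we deduce
\[
\log\|\Psi(t_1)\|\le C+\Lambda_h-\frac{t_1}S\log(1/\varepsilon).
\]
Together with \eqref{still}, this gives $\Lambda_h\log(\e+\mathcal H)\ge c\log(1/\varepsilon)$. The energy estimate gives $\log(\e+\mathcal H)\le C\Lambda_h$, and (i) follows.

\medskip\noindent\textbf{Step 3. The overshoot.}
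Let $\rho=\dist(\omega,\Gamma)$, $\phi(x)=\min\{\dist(x,\omega),\rho\}$ and $R=\Psi-U$. The function $\phi$ is $1$-Lipschitz, vanishes on $\omega$, and equals $\rho$ on $\Gamma$. Davies' weighted energy estimate \cite{Dav} gives, for $k>0$,
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|\e^{k\phi}R\|^2\le(k^2+a_0)\|\e^{k\phi}R\|^2 .
\]
Choosing $k=\rho/(2t)$, we obtain
\[
\|R_\Gamma(t)\|_{L^2(\Gamma)}\le\e^{a_0t-\rho^2/(4t)}\|h\|_{L^2(\omega)}\qquad(0<t\le t_0).
\]
For $t\le c_2/\Lambda_h$, with $c_2\le\min\{t_0,\rho^2/8\}$, the right-hand side is at most $C\e^{-\rho^2/(8t)}$.

Under the assumption of (ii), there are a neighborhood $\Gamma_0$ of $y_0$ and $c_3>0$ such that $|u_\Gamma(y,t)|\ge|u_\Gamma(y,0)|+2c_3t$ on $\Gamma_0$ for small $t$. Reduce $c_2$ so that, for $0<t\le c_2/\Lambda_h$, this inequality holds and $\|R_\Gamma(t)\|_{L^2(\Gamma)}<c_3t|\Gamma_0|^{1/2}$. For each such $t$ we then have
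\[
|\psi_\Gamma(y,t)|\ge|\psi_\Gamma(y,0)|+c_3t
\]
on a subset of $\Gamma_0$ of positive measure. This proves (ii).\qed

\section{Conclusions and Remarks}

One interior impulse can bring the boundary temperature down to nearly zero along an almost monotone path, and can make the whole state decay at any rate. Since the boundary temperature stays bounded, the growth of the surface reaction plays no role.

The target need not be zero. Let $\overline\Psi$ be any bounded equilibrium of the uncontrolled system, possibly unstable. It is smooth, and Theorem \ref{thm:main} applies to $\Psi-\overline\Psi$ with the reaction $F(y,\overline\psi_\Gamma+u)-F(y,\overline\psi_\Gamma)$. Thus one impulse makes the solution converge to $\overline\Psi$ at any prescribed exponential rate.

Our proof uses the smoothness of $\Gamma$ and $F$ to build the approximate solution, and the linearity of the bulk equation in Lemma \ref{lem:int}. It does not cover reactions that are only locally Lipschitz. We do not know whether the impulse of minimal norm also spares the boundary when $F=0$. Nor do we know whether, for a superlinear reaction, large boundary temperatures could be used to lower the cost below the bound of Theorem \ref{thm:low}.

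\end{document}
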